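\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}\newcommand{\G}{\mathbf{G}}\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}\newcommand{\M}{\mathbf{M}}\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
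\newcommand{\bx}{\mathbf{x}}\newcommand{\ba}{\mathbf{a}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Del}{\mathbf{\Delta}}\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Sig}{\mathbf{\Sigma}}\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Op}{O_{\mathrm p}}\newcommand{\op}{o_{\mathrm p}}
\DeclareMathOperator{\vc}{vec}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Asymptotic Normality for the\\
Reduced-Rank Matrix Integer-Valued Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}:
Counts indexed by two classifications form a matrix time series. For such data, Cui, Guo and Wang (2025) introduced the reduced-rank matrix integer-valued autoregressive (RRMINAR) model. Their main theorem is the asymptotic normality of an iterative conditional least squares estimator, which they derive by perturbing singular value decompositions. This paper gives a short proof that uses no perturbation of singular values, singular vectors or projections. Each rank-constrained update satisfies two exact orthogonality relations, and these yield the linear expansion of the estimator directly. No hypothesis is added, and an invertibility assumption of the original theorem is shown to hold automatically. The limiting covariance printed in the original theorem is incorrect. We prove the theorem with the correct covariance, and a $2\times2$ example shows that a correction is unavoidable.

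\medskip
\noindent{\bf Keywords}: Matrix time series; Integer-valued autoregression; Reduced rank; Conditional least squares; Asymptotic normality

\section{Introduction}

Many count series, such as daily offences by type and district, are observed as matrices. A standard way to model dependent counts is the thinning operator of \citet{SvH}. \citet{AA} used it to build the integer-valued autoregressive (INAR) model, and \citet{Latour} developed a multivariate version with general counting variables.

For real-valued matrices, \citet{CXY} proposed the bilinear matrix autoregressive model and proved central limit theorems for its estimators. \citet{XHCL} added rank constraints on the two coefficient matrices and developed the corresponding estimation theory. For counts, \citet{XYZ} studied a matrix INAR (MINAR) model without rank constraints, and \citet{LXY} and \citet{CH} considered other thinning operators. \citet{CGW} combined Poisson thinning with the rank constraints of \citet{XHCL}. They called the result the RRMINAR model and fitted it by iterative conditional least squares estimation (ICLSE).

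The main result of \citet{CGW}, their Theorem 4.3, is the asymptotic normality of the ICLSE. Their proof starts from the eigenvector formula for a reduced-rank regression, in the tradition of \citet{Anderson}. It controls singular values by a perturbation inequality and singular vectors by the eigenvector--eigenvalue identity. It then compares three singular value decompositions to obtain consistency, and finally expands the estimated projection to first order. Another known approach treats an exact optimizer through a smooth parametrization of the constraint set \citep{Shapiro,Bastani}. To use it here, one would still have to relate the stopped algorithm to that optimizer and convert the covariance back to the original coordinates.

This paper needs neither approach. If $\hat\A$ minimizes a quadratic loss under a rank bound and $\G$ is the gradient there, then
\begin{equation}\label{eq:idea}
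\hat\A^\top\G=\zero,\qquad \G\hat\A^\top=\zero,
\end{equation}
because multiplying $\hat\A$ on either side cannot increase its rank. Comparing the loss at $\hat\A$ with the loss at the true $\A$ shows that $\hat\A-\A$ and $\G$ are of order $T^{-1/2}$. Hence $\hat\A$ can be replaced by $\A$ in \eqref{eq:idea} at a cost of order $T^{-1}$, and the relations become linear. Consistency and the linear expansion thus come from one lemma, and the theorem follows from the martingale central limit theorem. The calculation also corrects the covariance formula of \citet{CGW}.

The individual tools are standard. The relations \eqref{eq:idea} are the usual first-order conditions in low-rank optimization \citep[see][]{SU}. Alternating minimization is known to linearize to a Gauss--Seidel iteration \citep{OR,ORU}. The rank-one term that fixes the scale comes from \citet{CXY}. The sandwich covariance for conditional least squares goes back to \citet{KN}, and \citet{FM} corrected the least squares variance in the scalar Poisson INAR model. Our contribution is the short argument assembled from these tools, together with the corrected statement.

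Section 2 recalls the MINAR(1) model, and Section 3 describes the rank constraints and the estimator. Section 4 states the theorem, Section 5 gives the example, and Section 6 concludes. The proofs are in the Appendix. They use no result of \citet{CGW}.

\medskip
\noindent{\it Notation.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\otimes$ for the Kronecker product, and $\vc$ for column stacking. A matrix $\M$ has entries $\M(i,j)$, spectral radius $\rho(\M)$ and Moore--Penrose inverse $\M^+$. For matrices of sizes $m\times m$, $n\times n$ and $m\times n$, put
\[
[\U,\V,\Z]=\big(\vc(\U)^\top,\ \vc(\V^\top)^\top,\ \vc(\Z)^\top\big)^\top,
\]
and call $\U,\V,\Z$ the three blocks of this vector. The sample average $(T-1)^{-1}\sum_{t=2}^T$ is denoted by $\E_T$, and convergence in distribution by $\Rightarrow$. The dimensions $m$ and $n$ are fixed as $T\to\infty$.

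\section{Matrix integer-valued autoregressive model}

\subsection{Definition and model}

For $\alpha\ge0$ and an integer $x\ge0$, let $\alpha\circ x$ be a sum of $x$ independent Poisson$(\alpha)$ variables.

\begin{definition}
Let $\A\in\mathbb R_{\ge0}^{m\times m}$, $\B\in\mathbb R_{\ge0}^{n\times n}$ and $\C\in\mathbb R_{\ge0}^{m\times n}$. The MINAR(1) model is
\[
\X_t(i,j)=\sum_{k=1}^m\sum_{l=1}^n\{\A(i,k)\B(j,l)\}\circ\X_{t-1}(k,l)+\mathbf E_t(i,j),
\]
where $\mathbf E_t(i,j)$ is Poisson with mean $\C(i,j)$. The counting variables and innovations at time $t$ are independent of one another and of the past $\mathcal F_{t-1}$.
\end{definition}

\subsection{Probabilistic properties of MINAR(1)}

Given $\mathcal F_{t-1}$, the entries of $\X_t$ are independent Poisson variables with mean matrix $\A\X_{t-1}\B^\top+\C$. Thus $\Del_t=\X_t-\A\X_{t-1}\B^\top-\C$ satisfies
\begin{equation}\label{eq:cond}
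\E(\Del_t\mid\mathcal F_{t-1})=\zero,\qquad
\Cov(\vc\Del_t\mid\mathcal F_{t-1})=\Sig_{t-1}:=\diag\{\vc(\A\X_{t-1}\B^\top+\C)\}.
\end{equation}

\begin{proposition}\label{prop:erg}
If $\rho(\A)\rho(\B)<1$, the MINAR(1) model has a strictly stationary solution, unique in law. This solution is ergodic and has finite fourth moments.
\end{proposition}

Results of this kind are classical \citep[see][]{Latour}. For completeness, a proof is given in Section \ref{app:erg} of the Appendix. From now on $\{\X_t\}$ is stationary, and $\Sig_\Delta=\Cov(\vc\Del_t)=\E(\Sig_t)$.

\section{Methodology}

\subsection{Reduced-rank MINAR model}

\begin{definition}
The RRMINAR(1) model is the MINAR(1) model with given ranks $\rank(\A)=k_1$ and $\rank(\B)=k_2$, where $1\le k_1\le m$ and $1\le k_2\le n$. The scale of the pair $(\A,\B)$ is fixed by $\|\A\|_F=1$.
\end{definition}

\subsection{Iterative conditional least squares estimation}

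Let $L(\A',\B',\C')=\E_T\|\X_t-\A'\X_{t-1}\B'^\top-\C'\|_F^2$. From initial values $\hat\B_0$ and $\hat\C_0$, Algorithm 1 of \citet{CGW} computes, for $s=1,\dots,R$,
\begin{equation}\label{eq:alg}
\begin{aligned}
\hat\A_s&\in\argmin_{\rank(\A')\le k_1}L(\A',\hat\B_{s-1},\hat\C_{s-1}),\\
\hat\B_s&\in\argmin_{\rank(\B')\le k_2}L(\hat\A_s,\B',\hat\C_{s-1}),\\
\hat\C_s&=\E_T(\X_t-\hat\A_s\X_{t-1}\hat\B_s^\top).
\end{aligned}
\end{equation}
They take $R=2000$; any fixed $R$ is allowed here. They write the two minimizers in the closed form of reduced-rank regression \citep{RV}. That form inverts a Gram matrix, which is nonsingular with probability tending to one (Section \ref{app:update}). We use only the minimizing property.

The algorithm stops at the first index $\tau$ at which all three matrices have changed by less than a tolerance $\delta_T=o(T^{-1/2})$ in Frobenius norm. If there is no such index, $\tau=R$. The ICLSE is
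\begin{equation}\label{eq:output}
\hat\A=\hat\A_\tau/\|\hat\A_\tau\|_F,\qquad
\hat\B=\|\hat\A_\tau\|_F\,\hat\B_\tau,\qquad
\hat\C=\hat\C_\tau.
\end{equation}
The rescaling makes explicit the convention $\|\hat\A\|_F=1$ used in the original proof.

\section{Theory}

Let $\Gam_1=\E(\X_t^\top\A^\top\A\X_t)$ and $\Gam_2=\E(\X_t\B^\top\B\X_t^\top)$. Let $\bP_1=\A\A^+$ and $\bP_2=\B\B^+$ be the orthogonal projections onto the column spaces of $\A$ and $\B$, and put
\[
\K_1=\Gam_2\A^\top(\A\Gam_2\A^\top)^+\A,\qquad
\K_2=\Gam_1\B^\top(\B\Gam_1\B^\top)^+\B.
\]
As in \citet{CGW}, define
\[
\Q_t=\begin{pmatrix}\Q_{1t}\\ \Q_{2t}\\ \I_{mn}\end{pmatrix}
=\begin{pmatrix}
(\X_t\B^\top)\otimes\bP_1+(\K_1\X_t\B^\top)\otimes(\I_m-\bP_1)\\
\bP_2\otimes(\X_t^\top\A^\top)+(\I_n-\bP_2)\otimes(\K_2\X_t^\top\A^\top)\\
\I_{mn}
\end{pmatrix}.
\]
Further, let
\[
\W_t=\begin{pmatrix}
(\X_t\B^\top\B\X_t^\top)\otimes\I_m&(\X_t\B^\top)\otimes(\A\X_t)&\Q_{1t}\\
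(\B\X_t^\top)\otimes(\X_t^\top\A^\top)&\I_n\otimes(\X_t^\top\A^\top\A\X_t)&\Q_{2t}\\
(\B\X_t^\top)\otimes\I_m&\I_n\otimes(\A\X_t)&\I_{mn}
\end{pmatrix},
\]
and set $\W=\E(\W_t)$, $\gamma=[\A,\zero,\zero]$ and $\bH=\W+\gamma\gamma^\top$.

\begin{theorem}\label{thm:main}
Consider the RRMINAR(1) model, and assume that
\begin{itemize}
\item[\rm(C1)] $\rho(\A)\rho(\B)<1$ and $\Sig_\Delta$ is positive definite;
\item[\rm(C2)] $\hat\B_0-\B$ and $\hat\C_0-\C$ are $\Op(T^{-1/2})$;
\item[\rm(C3)] for some $r$, the iterates in \eqref{eq:alg} satisfy $\hat\B_{r+1}-\hat\B_r=\op(T^{-1/2})$ and $\hat\C_{r+1}-\hat\C_r=\op(T^{-1/2})$.
\end{itemize}
Then $\bH$ is invertible, and
\[
\sqrt T\begin{pmatrix}\vc(\hat\A-\A)\\ \vc(\hat\B^\top-\B^\top)\\ \vc(\hat\C-\C)\end{pmatrix}
\Rightarrow N(\zero,\bXi),\qquad
\bXi=\bH^{-1}\,\E(\Q_t\Sig_t\Q_t^\top)\,(\bH^{-1})^\top.
\]
\end{theorem}

The proof is given in Section \ref{app:main} of the Appendix. Conditions (C1)--(C3) are those of Theorem 4.3 of \citet{CGW}, who assume in addition that their matrix $\bH$ is invertible. Step 1 of the proof also gives their Theorem 4.2, the $\sqrt T$-consistency of each iterate, under (C1) and (C2).

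\begin{remark}\label{rem:diff}
The covariance printed in \citet{CGW} is
\[
\bXi_\circ=\bH_\circ^{-1}\,\E(\Q_t\Sig_\Delta\Q_t^\top)\,\bH_\circ^{-1}.
\]
Here $\bH_\circ$ is formed like $\bH$, but with $(\X_t\B^\top)\otimes\bP_1$ and $\bP_2\otimes(\X_t^\top\A^\top)$ in place of $\Q_{1t}$ and $\Q_{2t}$. (We have restored the transposes in the second block row, and the length of $\gamma$, that the dimensions require.) There are three differences from $\bXi$.

(i) $\bH_\circ$ omits two terms. In expanding the estimated projection, the original proof drops a contribution of $\hat\C-\C$ that has order $T^{-1/2}$ and is not annihilated by $\I_m-\bP_1$. The same happens for $\B$.

(ii) By \eqref{eq:cond}, the conditional variance depends on the same observation as $\Q_t$. It therefore cannot be replaced by its mean $\Sig_\Delta$.

(iii) The last factor needs a transpose, because $\bH$ need not be symmetric.
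\end{remark}

\section{Example}

The following example shows that the printed formula fails under its own hypotheses. Let $\be_1,\be_2$ be the standard basis of $\mathbb R^2$, and take
\begin{equation}\label{eq:ex}
m=n=2,\qquad k_1=k_2=1,\qquad \A=\be_1\be_1^\top,\qquad \B=\tfrac12\A,\qquad
\C=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:ex}
In model \eqref{eq:ex}, conditions {\rm(C1)--(C3)} hold when the algorithm starts from a suitably scaled global least squares fit, and $\bH_\circ$ is invertible. Moreover:
\begin{itemize}
\item[\rm(i)] The variance of the limit of $\sqrt T\,\hat\A(2,1)$ is at least $3/2$, whereas $\bXi_\circ$ gives $12/35$. Making only the changes {\rm(ii)} and {\rm(iii)} of Remark \ref{rem:diff} gives $3/5$.
\item[\rm(ii)] $\E(\Q_t\Sig_t\Q_t^\top)\ne\E(\Q_t\Sig_\Delta\Q_t^\top)$. Hence making only the changes {\rm(i)} and {\rm(iii)} also gives a wrong covariance.
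\end{itemize}
\end{proposition}

The proof is given in Section \ref{app:ex} of the Appendix. The values $3/2$ and $3/5$ have a simple meaning. They are the asymptotic variances of the slope in the regression of $\X_t(2,1)$ on $\X_{t-1}(1,1)/2$ when the intercept is estimated and when it is known, respectively.

\section{Conclusion}

The asymptotic normality of the ICLSE follows from the first-order conditions of its updates and the martingale central limit theorem. The argument needs no condition on the multiplicities of singular values. It also proves that $\bH$ is invertible and identifies the covariance on which standard errors should be based. Condition (C3) is kept from the original theorem, and we do not claim that it holds for every $\sqrt T$-consistent starting value.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first rewrite $\Q_t$ and $\W_t$ without Kronecker products. For $i=1,2$, define the linear map
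\[
\Pi_i(\G)=\bP_i\G+(\I-\bP_i)\G\K_i^\top=\G-(\I-\bP_i)\G(\I-\K_i)^\top.
\]
It is idempotent because $\bP_i$ and $\K_i$ are. Also, $\Pi_1$ fixes every matrix of the form $\A\M$, and $\Pi_2$ fixes every matrix of the form $\B\M$. Writing $\Y_t=\U\X_t\B^\top+\A\X_t\V^\top$, we have
\begin{equation}\label{eq:QW}
\begin{aligned}
\Q_t\vc(\Z)&=[\Pi_1(\Z\B\X_t^\top),\ \Pi_2(\Z^\top\A\X_t),\ \Z],\\
\W_t[\U,\V,\Z]&=[\Y_t\B\X_t^\top,\ \Y_t^\top\A\X_t,\ \Y_t]+\Q_t\vc(\Z).
\end{aligned}
\end{equation}

By \eqref{eq:cond} and (C1),
\begin{equation}\label{eq:pd}
\Cov(\vc\X_t)\succeq\Sig_\Delta\succ\zero.
\end{equation}
Thus $\E(\mathbf u^\top\X_t\mathbf w)^2>0$ for all nonzero vectors $\mathbf u,\mathbf w$. Since $\A$ and $\B$ are nonzero, $\Gam_1$ and $\Gam_2$ are positive definite.

A stationary, ergodic, square-integrable martingale difference sequence $\{\xi_t\}$ satisfies $\sqrt T\,\E_T\xi_t\Rightarrow N(\zero,\E\xi_t\xi_t^\top)$. This is the theorem of \citet{Bill}, extended to vectors by the Cram\'er--Wold device. By \eqref{eq:cond} and Proposition \ref{prop:erg}, it applies to the entries of $\Del_t$ multiplied by affine functions of $\X_{t-1}$. The averages of these products are therefore $\Op(T^{-1/2})$, and
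\begin{equation}\label{eq:clt}
\sqrt T\,\zeta_T\Rightarrow N\big(\zero,\E(\Q_t\Sig_t\Q_t^\top)\big),
\qquad \zeta_T:=\E_T\{\Q_{t-1}\vc(\Del_t)\}.
\end{equation}

We need two lemmas, both under (C1). They are proved in Sections \ref{app:update} and \ref{app:inv}.

\begin{lemma}\label{lem:update}
Let $\V$ and $\Z$ be $\Op(T^{-1/2})$, and let $\A+\U$ minimize $L(\cdot,\B+\V,\C+\Z)$ over matrices of rank at most $k_1$. Then $\U=\Op(T^{-1/2})$, and the first block of $\W[\U,\V,\Z]-\zeta_T$ is $\op(T^{-1/2})$.
\end{lemma}

\begin{lemma}\label{lem:inv}
The matrix $\bH$ is invertible.
\end{lemma}

\noindent\emph{Step 1: one iteration.}
Write $\bv_s=[\U_s,\V_s,\Z_s]=[\hat\A_s-\A,\hat\B_s-\B,\hat\C_s-\C]$, where $\U_0$ is arbitrary. Lemma \ref{lem:update} describes the update of $\A$. Applied to the series $\X_t^\top$, whose parameters are $(\B,\A,\C^\top)$, it describes the update of $\B$ and the second block. (The lemma does not use $\|\A\|_F=1$.) The update of $\C$ is exactly
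\[
\Z_s+\E_T(\U_s\X_{t-1}\B^\top+\A\X_{t-1}\V_s^\top+\U_s\X_{t-1}\V_s^\top)=\E_T\Del_t,
\]
which gives the same two conclusions for $\Z_s$ and the third block.

Split $\W=\W_{\rm lo}+\W_{\rm up}$, where $\W_{\rm up}$ is the strictly upper block triangular part. The three updates involve $(\U_s,\V_{s-1},\Z_{s-1})$, $(\U_s,\V_s,\Z_{s-1})$ and $(\U_s,\V_s,\Z_s)$, respectively. By (C2) and induction, for each fixed $s\ge1$,
\begin{equation}\label{eq:GS}
\bv_s=\Op(T^{-1/2}),\qquad
\W_{\rm lo}\bv_s+\W_{\rm up}\bv_{s-1}=\zeta_T+\op(T^{-1/2}).
\end{equation}

\noindent\emph{Step 2: stopping.}
Put $\bd_s=\W_{\rm up}(\bv_s-\bv_{s-1})$, which involves only the changes in $\hat\B_s$ and $\hat\C_s$. Then \eqref{eq:GS} reads $\W\bv_s=\zeta_T+\bd_s+\op(T^{-1/2})$. If $\tau<R$, the stopping rule bounds the norm of $\bd_\tau$ by a constant times $\delta_T$.

For the case $\tau=R$, note that $\W_{\rm lo}$ is invertible, since its diagonal blocks are $\Gam_2\otimes\I$, $\I\otimes\Gam_1$ and $\I$. Subtracting consecutive instances of \eqref{eq:GS} gives $\bd_{s+1}=-\W_{\rm up}\W_{\rm lo}^{-1}\bd_s+\op(T^{-1/2})$. By (C3), $\bd_{r+1}$ is $\op(T^{-1/2})$, and hence so is $\bd_R$. As $\tau$ takes at most $R$ values, we conclude that
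\begin{equation}\label{eq:tau}
\bv_\tau=\Op(T^{-1/2}),\qquad \W\bv_\tau=\zeta_T+\op(T^{-1/2}).
\end{equation}

\noindent\emph{Step 3: rescaling.}
Let $\hat\bv=[\hat\A-\A,\hat\B-\B,\hat\C-\C]$ and $\lambda=\|\hat\A_\tau\|_F=1+\Op(T^{-1/2})$. By \eqref{eq:output},
\[
\hat\bv=\bv_\tau+(\lambda-1)[-\A,\B,\zero]+\Op(T^{-1}).
\]
By \eqref{eq:QW}, $\W[-\A,\B,\zero]=\zero$. Since $\hat\A$ and $\A$ have norm one, $\gamma^\top\hat\bv=-\frac12\|\hat\A-\A\|_F^2=\Op(T^{-1})$. Therefore \eqref{eq:tau} gives
\[
\bH\hat\bv=\zeta_T+\op(T^{-1/2}).
\]
The theorem follows from Lemma \ref{lem:inv} and \eqref{eq:clt}.\qed

\subsection{Proof of Lemma \ref{lem:update}}\label{app:update}

Write $\X=\X_{t-1}$ and $\Del=\Del_t$ inside averages. Put $\tilde\A=\A+\U$, $\tilde\B=\B+\V$ and
\[
\bS=\E_T(\X\tilde\B^\top\tilde\B\X^\top),\qquad
\G_0=\E_T\{(\Del-\A\X\V^\top-\Z)\tilde\B\X^\top\}.
\]
The entries of $\V$ and $\Z$ factor out of these averages. The ergodic theorem and the bound preceding \eqref{eq:clt} thus give $\bS=\Gam_2+\op(1)$ and $\G_0=\Op(T^{-1/2})$. The residual at $\tilde\A$ is $(\Del-\A\X\V^\top-\Z)-\U\X\tilde\B^\top$, so
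\begin{equation}\label{eq:quad}
L(\A+\U,\tilde\B,\C+\Z)-L(\A,\tilde\B,\C+\Z)=\langle\U\bS,\U\rangle-2\langle\G_0,\U\rangle.
\end{equation}
This is at most zero, because $\A$ satisfies the rank bound. Hence $\lambda_{\min}(\bS)\|\U\|_F\le2\|\G_0\|_F$, and $\U=\Op(T^{-1/2})$.

The gradient of \eqref{eq:quad} is $2\G$, where $\G=\U\bS-\G_0=\Op(T^{-1/2})$. For every $\M$, the lines $\tilde\A(\I+\epsilon\M)$ and $(\I+\epsilon\M)\tilde\A$ satisfy the rank bound. Differentiating along them at $\epsilon=0$ gives $\tilde\A^\top\G=\G\tilde\A^\top=\zero$. Thus $\A^\top\G=-\U^\top\G$ and $\G\A^\top=-\G\U^\top$ are $\Op(T^{-1})$, and
\begin{equation}\label{eq:tan}
\Pi_1(\G)=(\A^+)^\top(\A^\top\G)+(\I-\bP_1)(\G\A^\top)(\A\Gam_2\A^\top)^+\A\Gam_2=\Op(T^{-1}).
\end{equation}

Next, choose fixed orthonormal bases of the domain and the target in which $\A=\left(\begin{smallmatrix}\mathbf D&\zero\\ \zero&\zero\end{smallmatrix}\right)$, with $\mathbf D$ invertible of order $k_1$, and partition $\U$ accordingly. With probability tending to one, $\mathbf D+\U_{11}$ is invertible. The rank bound then forces its Schur complement in $\tilde\A$ to vanish:
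\[
\U_{22}=\U_{21}(\mathbf D+\U_{11})^{-1}\U_{12}=\Op(T^{-1}).
\]
In other words, the restriction of $(\I-\bP_1)\U$ to $\ker\A$ is $\Op(T^{-1})$. The columns of $\Gam_2(\I-\K_1)^\top$ lie in $\ker\A$, because $\A\Gam_2\K_1^\top=\bP_1\A\Gam_2=\A\Gam_2$. Hence
\begin{equation}\label{eq:nor}
\Pi_1(\U\Gam_2)=\U\Gam_2+\Op(T^{-1}).
\end{equation}

Finally, $\G=\U\Gam_2-\E_T\{(\Del-\A\X\V^\top-\Z)\B\X^\top\}+\op(T^{-1/2})$. Applying $\Pi_1$ and using \eqref{eq:tan} and \eqref{eq:nor}, we obtain
\[
\U\Gam_2+\E_T\{\A\X\V^\top\B\X^\top+\Pi_1(\Z\B\X^\top)\}=\E_T\Pi_1(\Del\B\X^\top)+\op(T^{-1/2}).
\]
Replacing the sample moments of $\X$ on the left by their limits costs $\op(T^{-1/2})$. By \eqref{eq:QW}, the result is the assertion of the lemma.\qed

\subsection{Proof of Lemma \ref{lem:inv}}\label{app:inv}

Suppose that $\bH\bv=\zero$ with $\bv=[\U,\V,\Z]$. By \eqref{eq:QW}, the first block of this equation is
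\[
\U\Gam_2+\A\,\E(\X_t\V^\top\B\X_t^\top)+\Pi_1(\Z\B\,\E\X_t^\top)+\langle\A,\U\rangle\A=\zero.
\]
The map $\Pi_1$ fixes the last three terms, so it fixes $\U\Gam_2$. Since $\Gam_2\K_1^\top=\K_1\Gam_2$, this means that $(\I-\bP_1)\U(\I-\K_1)=\zero$. Consequently $\langle\U,\Pi_1(\G)\rangle=\langle\U,\G\rangle$ for all $\G$. In the same way, the second block gives $\langle\V,\Pi_2(\G)\rangle=\langle\V,\G\rangle$ for all $\G$. The maps $\Pi_i$ therefore drop out of $\bv^\top\W_t\bv$, and \eqref{eq:QW} yields
\[
0=\bv^\top\bH\bv=\E\|\U\X_t\B^\top+\A\X_t\V^\top+\Z\|_F^2+\langle\A,\U\rangle^2.
\]
So $\langle\A,\U\rangle=0$, and by \eqref{eq:pd}, $\B\otimes\U+\V\otimes\A=\zero$ and $\Z=\zero$. Thus $\B(i,j)\U+\V(i,j)\A=\zero$ for all $i,j$. Taking the inner product with $\A$ gives $\V=\zero$. Since $\B\ne\zero$, also $\U=\zero$.\qed

\subsection{Proof of Proposition \ref{prop:erg}}\label{app:erg}

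Put $\Phi=\B\otimes\A$ and $\mathbf c=\vc(\C)$, so that $\rho(\Phi)<1$. We use the Poisson process representation familiar from \citet{FRT}. Let $N_t$, $t\in\mathbb Z$, be independent $mn$-tuples of independent unit-rate Poisson processes, evaluated coordinatewise. The recursion $\bx_t=N_t(\Phi\bx_{t-1}+\mathbf c)$ has the transition law of $\vc(\X_t)$. Define $\bx_t^{(0)}=\zero$ and $\bx_t^{(k+1)}=N_t(\Phi\bx_{t-1}^{(k)}+\mathbf c)$. These vectors are nondecreasing in $k$.

Fix $\epsilon>0$ with $(1+\epsilon)\rho(\Phi)<1$. If $y$ is conditionally Poisson with random mean $\lambda$, then
\[
\E(y-\lambda)^4=\E(\lambda+3\lambda^2)\le\epsilon^4\E\lambda^4+\kappa^4
\]
for a constant $\kappa=\kappa(\epsilon)$. Hence $\|y\|_{L^4}\le(1+\epsilon)\|\lambda\|_{L^4}+\kappa$. The vector $\mathbf u_k$ of coordinatewise $L^4$ norms of $\bx_t^{(k)}$ thus satisfies $\mathbf u_{k+1}\le(1+\epsilon)(\Phi\mathbf u_k+\mathbf c)+\kappa\mathbf 1$, so it is bounded in $k$. By monotone convergence, $\bx_t=\lim_k\bx_t^{(k)}$ has finite fourth moments. The integer sequence $\bx_t^{(k)}$ is almost surely eventually constant, so $\bx_t$ solves the recursion. It is stationary and ergodic, being a fixed function of $(N_t,N_{t-1},\dots)$.

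For uniqueness, run the recursion from a state $\bx$ and from $\zero$ with the same $N_t$. The two paths are ordered, and their expected difference after $k$ steps is $\Phi^k\bx\to\zero$. They therefore agree with probability tending to one. All starting states have the same limit law, so the stationary law is unique.\qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Write $x_t=\X_t(1,1)$. It is conditionally Poisson with mean $1+x_{t-1}/2$, so $\E x_t=2$, $\operatorname{Var}(x_t)=8/3$ and $\E x_t^2=20/3$. The other three entries are i.i.d.\ Poisson(1) and independent of $\{x_t\}$. Hence
\[
\Sig_t=\diag(1+x_t/2,1,1,1),\qquad
\Gam_2=\begin{pmatrix}5/3&1/2\\1/2&1/2\end{pmatrix},\qquad
\bP_1=\bP_2=\A,\qquad \K_1=\tfrac35\Gam_2\A.
\]
In particular, (C1) holds.

\medskip
\noindent\emph{Initial values.}
The loss $L$ is quadratic in $(\B'\otimes\A',\C')$. Its Hessian has a positive definite limit by \eqref{eq:pd}, and its gradient at the truth is $\Op(T^{-1/2})$. The products allowed by the rank bounds form a closed set, as one sees by normalizing $\|\A'\|_F=1$. So a global minimizer $(\hat\A_0,\hat\B_0,\hat\C_0)$ exists with probability tending to one. Comparison with the truth, as after \eqref{eq:quad}, shows that $\hat\B_0\otimes\hat\A_0$ and $\hat\C_0$ are $\sqrt T$-consistent.

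Scale the factors so that $\hat\A_0(1,1)=1$. Reading them off from the product gives $\bv_0=\Op(T^{-1/2})$, which implies (C2). Each of the three matrices is optimal given the other two, so Step 1 gives $\W\bv_0=\zeta_T+\op(T^{-1/2})$. By \eqref{eq:GS}, $\bv_1-\bv_0$ and then $\bv_2-\bv_1$ are $\op(T^{-1/2})$. This is (C3) with $r=1$.

\medskip
\noindent\emph{Invertibility of $\bH_\circ$.}
The action of $\bH_\circ$ is obtained from that of $\bH$ by replacing $\Pi_i(\G)$ with $\bP_i\G$ in \eqref{eq:QW}. The second rows of the first two blocks of $\bH_\circ[\U,\V,\Z]$ are therefore
\begin{equation}\label{eq:rows}
\be_2^\top\U\Gam_2\qquad\text{and}\qquad\be_2^\top\V\Gam_1.
\end{equation}
If $\bH_\circ\bv=\zero$, the second rows of $\U$ and $\V$ vanish. The third block then shows that $\Z$ is a multiple of $\A$. For such $\Z$ we have $\bH\bv=\bH_\circ\bv$, so $\bv=\zero$ by Lemma \ref{lem:inv}.

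\medskip
\noindent\emph{Part {\rm(i)}.}
Let $\F=\be_2\be_1^\top$, so that $\ba=[\F,\zero,\zero]$ selects the coordinate $\A(2,1)$. By \eqref{eq:QW}, for scalars $u$ and $z$,
\[
\bq_t:=\Q_t\vc(\F)=[\tfrac3{10}x_t\F\Gam_2,\ \zero,\ \F],\qquad
\bH[u\F,\zero,z\F]=[(u+\tfrac35z)\F\Gam_2,\ \zero,\ (u+z)\F].
\]
Equating the two vectors gives $\ba^\top\bH^{-1}\bq_t=u=\frac34(x_t-2)$. The matrix $\Sig_t$ is diagonal, with entry $1$ at the position of $\F$. Thus
\[
\ba^\top\bXi\ba\ge\E(\ba^\top\bH^{-1}\bq_t)^2=\tfrac9{16}\cdot\tfrac83=\tfrac32.
\]

For any $\Z$, the second row of the first block of $\Q_t\vc(\Z)$ is $\frac3{10}x_t\Z(2,1)\be_1^\top\Gam_2$. By \eqref{eq:rows},
\[
\ba^\top\bH_\circ^{-1}\Q_t=\tfrac3{10}x_t\vc(\F)^\top.
\]
The formula with only the changes (ii) and (iii) therefore gives $\E(\frac3{10}x_t)^2=\frac35$. For $\bXi_\circ$ itself, direct substitution shows that $\bH_\circ^{-1}\ba=[\F\Gam_2^{-1},\zero,-\frac37\F]$. Also, $\E(\frac3{10}x_t\bq_t)=\frac35[\F\Gam_2,\zero,\F]$. The inner product of these two vectors is
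\[
\ba^\top\bXi_\circ\ba=\tfrac35\big(1-\tfrac37\big)=\tfrac{12}{35}.
\]

\noindent\emph{Part {\rm(ii)}.}
The difference of the two matrices is $\frac12\E\{(x_t-2)\mathbf p_t\mathbf p_t^\top\}$, where $\mathbf p_t=\Q_t\vc(\A)$. The coordinates of $\mathbf p_t$ belonging to $\B(1,1)$ and $\C(1,1)$ are $x_t$ and $1$. The corresponding entry of the difference is $\frac12\operatorname{Var}(x_t)=\frac43\ne0$.\qed

\end{document}
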